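\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Errors in Variables without Ill-Posedness:\\ Sharp Rates for Denoising, with an Application to Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of the risk $\E\|X-g(Z)\|^2$ over a class of rules $\GG$, given only a noisy sample $Z_i=X_i+\epsilon_i$, $i=1,\dots,n$. The signal is bounded and otherwise arbitrary. The noise density is known and bounded, and nothing is assumed about its characteristic function.

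We show that the smoothness of the noise does not make this problem ill-posed. For every such noise with compact support, the slow and fast rates available from the pairs $(X_i,Z_i)$ are attained from the $Z_i$ alone, with $n$ replaced by $n/(\log\log n)^2$. This iterated logarithm is necessary. Exponential tails cost at most a power of $\log n$. Tails of order $|y|^{-1-r}$ give the rate $n^{-r/(2r+2)}$, which is optimal up to logarithms. The proofs rest on a new inequality between $(x\mu)*\eta$ and $\mu*\eta$. We apply these results to the clustering of noisy observations and obtain exponents that involve neither the regularity of $X$ nor a degree of ill-posedness.
\end{abstract}

\section{Introduction}

Clustering is often applied to objects that are seen only through a measuring device. Let $X_1,\dots,X_n$ be i.i.d.\ with unknown law $P$ on $[-1,1]^d$, and suppose that the data are
\[
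Z_i=X_i+\epsilon_i,\qquad i=1,\dots,n,
\]
where the errors are i.i.d., independent of the $X_i$, with a known density $\eta$. \citet{L12} studied empirical risk minimization in this model. By deconvolving a risk of the form $\E\, l(g,X)$, he obtained an excess risk of order
\begin{equation}\label{old}
n^{-\gamma/(\gamma(1+\rho)+2\bar\beta)} .
\end{equation}
Here $\gamma$ is the H\"older regularity of the density of $X$, $\rho$ measures the size of the class of rules, and $\bar\beta$ is the order of decay of the Fourier transform $\hat\eta$. For $k$-means, $\rho=0$, and the exponent was later raised to $\gamma/(\gamma+\bar\beta)$ \citep{L13,CL14,CL15}. These bounds need a smooth signal density and a lower bound on $|\hat\eta|$. Their exponents tend to zero as $\bar\beta$ grows.

The risk $\E\, l(g,X)$ judges a rule by what it does with a clean point. When the device is the only source of data, the point to be assigned to a cluster is noisy too. A \emph{rule} is then a measurable map $g:\R^d\to[-1,1]^d$ applied to $Z$, and its risk is
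\begin{equation}\label{risk}
R_P(g)=\frac1d\,\E\|X-g(Z)\|^2 .
\end{equation}
If $g$ takes $k$ values, this is the within-cluster sum of squares of the hidden variables, for a partition computed from the observed ones. This criterion goes back to \citet{DT62}, and \citet{LLZ97} used deconvolution to minimize it consistently from noisy data. For general $g$, (\ref{risk}) is the risk of empirical Bayes estimation \citep{R56} and of self-supervised denoising \citep{TD26}.

If the pairs $(X_i,Z_i)$ were observed, empirical minimization over $N$ rules would have excess risk $\sqrt{\log N/n}$, and $\log N/n$ under a Bernstein condition \citep{K06}. We ask how much is lost when the $X_i$ are never seen. Write $p_P=P*\eta$ for the density of $Z$, and let $a_P$ be the vector function with coordinates $a_{P,v}=(x_vP)*\eta$. Then
\begin{equation}\label{T}
T_g(P):=R_P(g)-\frac1d\E\|X\|^2=\frac1d\int\|g\|^2p_P-\frac2d\int\langle g,a_P\rangle .
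\end{equation}
The first integral is a mean under the law of the data. The difficulty lies in the second.

For Gaussian noise, $a_P$ is obtained from $p_P$ by one differentiation. This underlies the risk estimate of \citet{S81} and the regret bounds of \citet{JZ09} and \citet{CW26}. Analogues exist for infinitely divisible noise \citep{AH06}. In general, the passage from $p_P$ to $a_P$ involves the Fourier multiplier $\nabla\hat\eta/\hat\eta$ \citep{RS11}. Under regularity conditions on the noise, it is known that predicting from a noisy input can be much easier than deconvolution \citep{P97,CDH09}. However, the multiplier has a pole at each zero of $\hat\eta$, already for uniform noise. We know of no earlier near-parametric bound that is free of conditions on $\hat\eta$.

We prove that no such condition is needed. For a bounded noise density, the worst-case rate is governed by the \emph{tails} of $\eta$.
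\begin{itemize}
\item If $\eta$ has compact support, one can select among $N$ rules at the rate $\log\log n\,\sqrt{\log N/n}$. Under a Bernstein condition the rate is $(\log\log n)^2\log N/n$. There is a single noise density for which both rates are optimal up to constants. For infinite classes we obtain (\ref{old}) with $\bar\beta=0$, up to a power of $\log\log n$.
\item If $\eta$ has exponential tails, the rate for a fixed finite class is $n^{-1/2}$ up to logarithms.
\item If $\eta$ has tails of order $|y|^{-1-r}$, this rate becomes $n^{-r/(2r+2)}$ up to logarithms, and the exponent is optimal.
\end{itemize}
The last two statements are for noise with independent coordinates. Without a bound on the density there is no uniform rate at all. All these results concern the risk (\ref{risk}). They make no claim about $\E\, l(g,X)$, which is a different target.

The main new tool is Theorem \ref{thm:ineq}. For $\mu=P-Q$, we write $\hat\mu'\hat\eta=(\hat\mu'/\hat\mu)\,\hat\mu\hat\eta$, so we never divide by $\hat\eta$. The factor $\hat\mu'/\hat\mu$ is large only near zeros of $\hat\mu$. These are also zeros of the observable function $\hat\mu\hat\eta$, and they cannot be dense where that function is large. The step from such an inequality to an estimator is not new: it follows \citet{DL91} and \citet{JN09}.

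Section \ref{sec:general} contains the inequality, the upper bounds and the lower bounds. Section \ref{sec:clust} treats clustering, Section \ref{sec:concl} lists what remains open, and Section \ref{sec:proofs} gives the proofs.

\section{General upper and lower bounds}\label{sec:general}

We write $\hat\mu(t)=\int e^{i\langle t,x\rangle}\mu(dx)$, and $\|\mu\|$ for the total variation norm of a measure. The first result is purely analytic, and $\eta$ need not be a density in it.

\begin{theorem}\label{thm:ineq}
There is an absolute constant $C$ with the following property. Let $\mu$ be a complex measure on $[-1,1]^d$, and let $\eta\in L_2(\R^d)$ vanish outside $[-S,S]^d$, where $S\ge1$. Then for every coordinate $v$ and every $L\ge2$,
\[
\|(x_v\mu)*\eta\|_2\le CS\Big(\log L\;\|\mu*\eta\|_2+e^{-L}\|\mu\|\,\|\eta\|_2\Big).
\]
In particular, if $\|\mu\|\,\|\eta\|_2\le1$ and $\|\mu*\eta\|_2\le\delta\le e^{-e}$, then $\|(x_v\mu)*\eta\|_2\le 2CS\,\delta\log\log(1/\delta)$.
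\end{theorem}

So $\mu*\eta$ determines $(x_v\mu)*\eta$ in an almost Lipschitz way, uniformly in $\eta$, however little it says about $\mu$ itself.

For $0<\delta\le1$ put $L_\delta=e+\log(1/\delta)$. Each of the following assumptions comes with a function $\Lambda$, which measures the price of not observing $X$.

\medskip
\noindent\textbf{Noise Assumption}: For some $M\ge1$, one of the four conditions below holds. In \textbf{(N1)}--\textbf{(N3)} the coordinates of $\epsilon$ are independent, and the bound applies to each of their densities $\eta_v$.
\[
\begin{array}{lll}
\textbf{(N0)} & \eta\le M\,\one_{[-M,M]^d}, & \Lambda(\delta)=\log L_\delta;\\[2pt]
\textbf{(N1)} & \eta_v\le M\,\one_{[-M,M]}, & \Lambda(\delta)=\log L_\delta;\\[2pt]
\textbf{(N2)} & \eta_v(y)\le Me^{-|y|/M}, & \Lambda(\delta)=L_\delta^{3/2}\log L_\delta;\\[2pt]
\textbf{(N3)} & \eta_v(y)\le M(1+|y|)^{-1-r}\text{ with }r>0,\quad & \Lambda(\delta)=\delta^{-1/(1+r)}L_\delta^2 .
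\end{array}
\]
Unless stated otherwise, constants depend only on $M$ and $r$, and on $d$ under \textbf{(N0)}. Under \textbf{(N1)}--\textbf{(N3)} they do not depend on the dimension.

\medskip
Let $\cP$ be the set of all probability measures on $[-1,1]^d$. Let $H(P,Q)=\|\sqrt{p_P}-\sqrt{p_Q}\|_2$ be the Hellinger distance between the laws of the \emph{observations}.

\begin{lemma}\label{lem:stab}
Under the Noise Assumption, for all $P,Q\in\cP$, all $v$ and all $0<\delta\le1$,
\[
\|a_{P,v}-a_{Q,v}\|_1\le C\Lambda(\delta)\big(H(P,Q)+\delta\big).
\]
Under \textbf{(N0)} the same bound holds for the $L_2$ norm.
\end{lemma}

The next lemma turns stability into a corrected loss. It is a version of the construction of \citet{JN09}, and we include its short proof.

\begin{lemma}\label{lem:JN}
Let $T(P)=\int\varphi\,dP$, where $\varphi$ is continuous on $[-1,1]^d$. Suppose that, for some $D,\delta>0$, we have $|T(P)-T(Q)|\le D(H(P,Q)+\delta)$ for all $P,Q\in\cP$. Then there is a bounded measurable $\psi:\R^d\to\R$ such that
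\begin{equation}\label{mgf}
\E_P\exp\Big(\pm\frac\delta D\big(\psi(Z)-T(P)\big)\Big)\le e^{\delta^2}\qquad\text{for all }P\in\cP .
\end{equation}
In particular, $|n^{-1}\sum_i\psi(Z_i)-T(P)|\le2D\delta$ with probability at least $1-2e^{-n\delta^2}$.
\end{lemma}

By (\ref{T}), Lemma \ref{lem:stab} and the inequality $\|p_P-p_Q\|_1\le2H(P,Q)$, Lemma \ref{lem:JN} applies to $T_g$ for every rule $g$, with $D=C\Lambda(\delta)$. The required continuity holds because translation is continuous in $L_1$. Call $\psi_g$ the resulting function, which depends only on $g$, $\eta$ and $\delta$. We minimize the corrected empirical risk:
\begin{equation}\label{erm}
\hat g\in\arg\min_{g\in\GG}R_n(g),\qquad R_n(g)=\frac1n\sum_{i=1}^n\psi_g(Z_i).
\end{equation}

\begin{theorem}\label{thm:slow}
Suppose that the Noise Assumption holds. Let $\GG$ be any class of $N$ rules, and let $\sqrt{\log(2N)/n}\le\delta\le1$. Then for every $P\in\cP$,
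\[
\E R_P(\hat g)-\min_{g\in\GG}R_P(g)\le2\,\E\max_{g\in\GG}|R_n(g)-T_g(P)|\le C\,\delta\Lambda(\delta).
\]
\end{theorem}

From now on $n\ge16$, and we write $\ell_n=\log\log n$. With the smallest admissible $\delta$, the bound is at most a constant times
\[
\ell_n\sqrt{\frac{\log 2N}{n}},\qquad (\log n)^{3/2}\ell_n\sqrt{\frac{\log 2N}{n}},\qquad (\log n)^2\Big(\frac{\log 2N}{n}\Big)^{\frac r{2r+2}}
\]
under \textbf{(N0)} or \textbf{(N1)}, under \textbf{(N2)}, and under \textbf{(N3)} respectively. There is no bandwidth to adapt to $P$. The statistic $R_n(g)$ plays the role of Stein's risk estimate for all these noises, and $g$ may be discontinuous.

We turn to fast rates. Under \textbf{(N0)} the observations lie in $K=[-M-1,M+1]^d$, and we measure distances between rules in $L_2(K)$.

\begin{theorem}\label{thm:fast}
Suppose that \textbf{(N0)} holds. Let $0\le\rho<1$, $\Gamma\ge1$ and $t>0$. Assume that for every $u\in[1/(2n),1]$ the class $\GG$ contains a $u$-net with at most $\exp(\Gamma u^{-2\rho})$ elements. Then there is an estimator $\tilde g\in\GG$ with the following property. If $P\in\cP$ and $g^*\in\GG$ satisfy the Bernstein condition
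\begin{equation}\label{bern}
\|g-g^*\|_{L_2(K)}^{2\kappa}\le\kappa_0\big(R_P(g)-R_P(g^*)\big)\qquad\text{for all }g\in\GG,
\end{equation}
for some $\kappa\ge1$ and $\kappa_0>0$, then with probability at least $1-e^{-t}$,
\[
R_P(\tilde g)-R_P(g^*)\le C\Big(\frac{(\Gamma+t)\,\ell_n^2}{n}\Big)^{\frac{\kappa}{2\kappa+\rho-1}} .
\]
Here $C$ depends on $d,M,\rho,\kappa,\kappa_0$. The estimator does not use $\kappa$ or $\kappa_0$.
\end{theorem}

The exponent is the usual one for direct observations \citep{K06}. For $\kappa=1$ it equals $1/(1+\rho)$, which is (\ref{old}) with $\bar\beta=0$. As in \citet{L13}, condition (\ref{bern}) uses Lebesgue measure. It follows from the same condition in $L_2(p_P)$ whenever $p_P$ is bounded below on the set where the rules differ.

The factor $\ell_n$ is not an artefact of the proof. Say that $\GG$ \emph{forces} the excess risk $e$ if, for every estimator $\hat g\in\GG$ based on $Z_1,\dots,Z_n$, there is $P\in\cP$ such that
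\[
\PP\Big(R_P(\hat g)-\min_{g\in\GG}R_P(g)\ge e\Big)\ge\frac14 .
\]

\begin{theorem}\label{thm:lower}
Let $d=1$.
\begin{description}
\item[(i)] There are a density $\eta$ on $[-1,1]$, with values in $[1/4,3/4]$, and constants $c>0$ and $n_0$, such that the following holds. For all $n\ge n_0$ and $2\le N\le\exp(n^{1/13})$, some class of $N$ rules forces the excess risk $c\,\ell_n\sqrt{\log N/n}$.
\item[(ii)] For the same $\eta$, $n$ and $N$, some class of $N$ rules forces the excess risk $c\,\ell_n^2\log N/n$, even if $P$ must satisfy (\ref{bern}) with $\kappa=1$ and $\kappa_0=48$, and even if $\hat g$ may lie outside the class.
\item[(iii)] For every $r>0$ there are a density satisfying \textbf{(N3)} and a constant $c>0$ such that, for all large $n$, some pair of rules forces the excess risk $c\,n^{-r/(2r+2)}$.
\item[(iv)] For every $n$ there is a noise density on $[-1,1]$ for which some pair of rules forces the excess risk $1/20$.
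\end{description}
\end{theorem}

Parts (i) and (ii) match Theorem \ref{thm:slow} and the case $\rho=0$, $\kappa=1$ of Theorem \ref{thm:fast}, both in $n$ and in $N$. Part (iii) matches the exponent of $n$ under \textbf{(N3)}. Part (iv) shows that the bound on the density cannot be dropped. These are statements about the worst noise in each class, and a particular noise may allow better rates.

\section{Application to noisy clustering}\label{sec:clust}

Fix $k\ge2$. A clustering of the observations consists of a labelling $\pi:\R^d\to\{1,\dots,k\}$ and of centres $\cc=(c_1,\dots,c_k)\in[-1,1]^{dk}$. The associated rule is $z\mapsto c_{\pi(z)}$.

Let $\GG_k$ be the class of such rules in which $\pi(z)$ is the first index maximizing $\langle w_j,z\rangle+b_j$, for some $w_j\in\R^d$ and $b_j\in\R$. It contains the rules $g_\cc$ that send $z$ to its nearest centre. It therefore contains the rule obtained from any codebook in the cube, whether that codebook comes from ordinary $k$-means or from deconvolution $k$-means. It also lets the boundaries move away from the bisectors, which is useful under noise.

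For fast rates we use the analogue for (\ref{risk}) of the quadratic growth that \citet{AGG05} derived from the regularity conditions of \citet{P82}.

\medskip
\noindent\textbf{Assumption (Q)}: There are $\cc^*$ and $\kappa_1>0$ such that every $\cc\in[-1,1]^{dk}$, after a suitable relabelling, satisfies
\[
\|\cc-\cc^*\|^2\le\kappa_1\big(R_P(g_\cc)-R_P(g_{\cc^*})\big).
\]

\begin{theorem}\label{thm:clust}
\begin{description}
\item[(i)] Suppose that the Noise Assumption holds and that $\delta^2:=7kd\log(nk)/n\le1$. There is an estimator $\hat g\in\GG_k$, based on $2n$ observations, such that for every $P\in\cP$,
\[
\E R_P(\hat g)-\inf_{g\in\GG_k}R_P(g)\le C\,\delta\Lambda(\delta).
\]
\item[(ii)] Suppose that \textbf{(N0)} holds. There is an estimator $\hat\cc$ such that, for every $P\in\cP$ satisfying \textbf{(Q)},
\[
\E R_P(g_{\hat\cc})-R_P(g_{\cc^*})\le C\Big(\frac{\ell_n^2\log n}{n}\Big)^{2/3},
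\]
where $C$ depends on $d,k,M,\kappa_1$.
\end{description}
\end{theorem}

Under \textbf{(N2)}, the rate in (i) is $\sqrt{kd/n}$ up to logarithms. This covers Gaussian, Laplace and uniform errors, and their finite mixtures and convolutions, with no assumption on $P$. By contrast, Laplace errors give $\bar\beta=2d$ in (\ref{old}), and Gaussian errors allow only logarithmic rates for deconvolution over H\"older classes \citep{F91}.

The rate in (ii) is faster than $n^{-1/2}$ for every noise satisfying \textbf{(N0)}, including infinitely smooth ones. The exponent $2/3$ arises because $g_\cc(z)$ jumps when $z$ crosses a boundary, as in the cube root asymptotics of \citet{KP90}. The same argument gives the same exponent when the pairs $(X_i,Z_i)$ are observed. We do not claim that the rates of Theorem \ref{thm:clust} are optimal.

Lemma \ref{lem:stab} also applies to partitions of arbitrary shape. If $\hat P\in\cP$ is any estimate of $P$, then $\sup_g|T_g(\hat P)-T_g(P)|\le C\Lambda(\delta)(H(\hat P,P)+\delta)$, where the supremum runs over all rules. A clustering that is optimal for $\hat P$ is therefore optimal for $P$ up to twice this quantity, for every $k$. It suffices that $\hat P$ fits the law of the observations.

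\section{Conclusion}\label{sec:concl}

When a rule is applied to noisy points and judged by squared error, the decay and the zeros of the characteristic function of the noise create no ill-posedness. For bounded densities with compact support, never seeing the signal costs a factor $(\log\log n)^2$ in sample size in the worst case. Heavy tails and unbounded densities are real obstacles.

Several questions remain. We have not determined the exact logarithmic factors under \textbf{(N2)} and \textbf{(N3)}, nor the exact dependence on $N$ under \textbf{(N3)}. The fast rates are proved only for compactly supported noise, and the noise density is assumed known. Finally, each $\psi_g$ solves a convex problem, but we give no efficient algorithm for (\ref{erm}) over a large class.

\section{Proofs}\label{sec:proofs}

The letters $C$ and $c$ denote positive constants whose values may change at each occurrence.

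\subsection{Proof of Theorem \ref{thm:ineq}}

All constants in this subsection are absolute, and zeros are counted with multiplicity. We use two classical facts about an entire function $f$ with $f(w_0)\ne0$.
\begin{itemize}
\item \emph{Jensen's inequality.} The number of zeros of $f$ in $|w-w_0|\le s$ is at most $\log\max_{|w-w_0|=es}|f(w)/f(w_0)|$.
\item \emph{Landau's lemma} \citep[Section 3.9, Lemma $\alpha$]{T86}. Suppose that $|f/f(w_0)|<e^{U}$ on $|w-w_0|\le s$, with $U>1$. Then $|f'(w)/f(w)-\sum_\zeta(w-\zeta)^{-1}|\le CU/s$ on $|w-w_0|\le s/4$, where $\zeta$ runs over the zeros with $|\zeta-w_0|\le s/2$.
\end{itemize}

\begin{lemma}\label{lem:zeros}
Let $A$ be entire, with $|A(w)|\le e^{|w|}$ for all $w$ and $|A'(0)|>e^{-L}$, where $L\ge2$. There is a family $\mathcal Z$ of at most $7L$ zeros of $A$, each of modulus at most $3L$, such that
\[
\Big|\frac{A'(w)}{A(w)}\Big|\le C+\sum_{\zeta\in\mathcal Z}\frac1{|w-\zeta|}\qquad\text{for }|w|\le1 .
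\]
\end{lemma}

\begin{proof}
By Cauchy's estimate there is $w_0$ with $|w_0|=1$ and $|A(w_0)|>e^{-L}$. Apply Landau's lemma with $s=4L$ and $U=6L$. The disc $|w-w_0|\le L$ contains the unit disc. By Jensen's inequality, there are at most $1+2eL+L\le7L$ zeros in $|w-w_0|\le2L$.
\end{proof}

\begin{lemma}\label{lem:point}
Let $A$ and $B$ be entire, with $|A(w)|\le\alpha e^{|w|}$ and $|A(w)B(w)|\le\beta e^{|w|}$ for all $w$. Then for every $L\ge2$,
\[
|A'(0)B(0)|\le C\beta\log L+\alpha e^{-L}|B(0)| .
\]
\end{lemma}

\begin{proof}
We may assume that $|A'(0)|>\alpha e^{-L}$ and $B(0)\ne0$. Then $F=AB$ is not identically zero. Let $\mathcal Z$ be given by Lemma \ref{lem:zeros} for $A/\alpha$. Since $B$ is entire, the elements of $\mathcal Z$ are zeros of $F$.

Let $m=\max_{|w|\le1}|F(w)|\in(0,e\beta]$, and put $D=\log(e^2\beta/m)\ge1$. Apply Jensen's inequality with radius $s+1$ at a point where this maximum is attained. It shows that $F$ has at most $e(s+1)+D$ zeros in $|w|\le s$. Grouping the elements of $\mathcal Z$ into dyadic annuli, we get
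\[
\sum_{\zeta\in\mathcal Z}\frac1{1+|\zeta|}\le C\sum_{j\ge0,\ 2^j\le6L}2^{-j}(2^j+D)\le C(\log L+D).
\]
The area integral of $|w-\zeta|^{-1}$ over the unit disc is at most $C/(1+|\zeta|)$. The mean value property of the entire function $A'B=F\cdot A'/A$ therefore gives
\[
|A'(0)B(0)|\le\frac m\pi\int_{|w|\le1}\Big|\frac{A'}{A}\Big|\le Cm(\log L+D).
\]
Finally $m\le e\beta$ and $mD\le e\beta$, because $m\mapsto m\log(e^2\beta/m)$ increases on $(0,e\beta]$.
\end{proof}

We now prove the theorem. Let $h=\mu*\eta$, let $\mathbf e_v$ be the $v$th basis vector, and write $\sinc w=\sin(w)/w$. Fix $t\in\R^d$ and set
\[
A(w)=\hat\mu\Big(t+\frac{w\mathbf e_v}{3S}\Big)\sinc\frac w3,\qquad B(w)=\hat\eta\Big(t+\frac{w\mathbf e_v}{3S}\Big).
\]
Both functions are entire, $|A(w)|\le\|\mu\|e^{|w|}$, and $A'(0)=\partial_v\hat\mu(t)/(3S)$. The product $AB$ is square integrable on $\R$ and has exponential type at most $(S+1)/(3S)+1/3\le1$. By the Paley--Wiener theorem and the Cauchy--Schwarz inequality, $|A(w)B(w)|\le\beta e^{|w|}$ with
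\[
\beta^2=\frac1\pi\int_\R|AB|^2=3\int|\hat h(t+s\mathbf e_v)|^2\,\mathcal K_S(s)\,ds,
\]
where $\mathcal K_S(s)=(S/\pi)\sinc^2(Ss)$ is a probability density. Lemma \ref{lem:point} yields
\begin{equation}\label{pointwise}
|\partial_v\hat\mu(t)\,\hat\eta(t)|^2\le CS^2\Big(\log^2L\int|\hat h(t+s\mathbf e_v)|^2\mathcal K_S(s)\,ds+e^{-2L}\|\mu\|^2|\hat\eta(t)|^2\Big).
\end{equation}
Integrating in $t$ and using Plancherel's identity proves the first claim. The second is the case $L=\log(1/\delta)$. \qed

\subsection{Proof of Lemma \ref{lem:stab}}

Write $\mu=P-Q$, $h=\mu*\eta$, $a=(x_v\mu)*\eta$, $H=H(P,Q)$ and $L=L_\delta$, so that $e^{-L}<\delta/2$. In Steps 1--3 we assume only that $P$ and $Q$ are nonnegative measures on the cube with $\|P\|+\|Q\|=2$. We use the pointwise bound
\begin{equation}\label{hH}
h^2\le2(p_P+p_Q)\big(\sqrt{p_P}-\sqrt{p_Q}\big)^2 .
\end{equation}

\paragraph{Step 1: (N0).} Here $\|h\|_2\le2\sqrt M H$ and $\|\eta\|_2\le\sqrt M$. Theorem \ref{thm:ineq} gives $\|a\|_2\le C\log L\,(H+\delta)$. The $L_1$ bound follows because $a$ vanishes outside $K$. This also covers \textbf{(N1)} for $d=1$.

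\paragraph{Step 2: (N2) with $d=1$.} Let $S=ML$ and $\eta_S=\eta\one_{[-S,S]}$. The $L_1$ and $L_2$ norms of $\eta-\eta_S$ are at most $C\delta$. Hence $\|\mu*\eta_S\|_2\le C(H+\delta)$, and Theorem \ref{thm:ineq} gives
\[
\|a\|_1\le C\sqrt S\,\|(x\mu)*\eta_S\|_2+C\delta\le CS^{3/2}\log L\,(H+\delta).
\]

\paragraph{Step 3: (N3) with $d=1$.} Let $S=\delta^{-1/(1+r)}$ and $\chi(y)=\min\{1,(2-|y|/S)_+\}$. Put $\eta_S=\chi\eta$, $h_S=\mu*\eta_S$ and $a_S=(x\mu)*\eta_S$. Then
\begin{equation}\label{trunc}
\|a\|_1\le C\sqrt S\,\|a_S\|_2+CS^{-r},\qquad\text{and}\qquad S^{-r}=S\delta .
\end{equation}
We have $h_S(z)-\chi(z)h(z)=\int(\chi(z-x)-\chi(z))\eta(z-x)\mu(dx)$. This difference vanishes unless $S-1\le|z|\le2S+1$, and there it is at most $CS^{-2-r}$ in modulus. Since $p_P+p_Q\le C/(1+|z|)$, inequality (\ref{hH}) gives
\[
W^2:=\int(1+|z|)h_S^2\le C(H^2+S^{-2-2r})=C(H^2+\delta^2).
\]

Let $I$ run over the intervals $[i,i+1]$, $i\in\mathbb Z$. If $f$ vanishes outside $[-2^j,2^j]$, with $j\ge0$, then
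\[
\sum_I\sup_I|\hat f|^2\le\int\big(|\hat f|^2+2|\hat f||\hat f'|\big)\le C2^j\|f\|_2^2 .
\]
Split $h_S$ into its restrictions to $|z|\le1$ and to the sets $2^{j-1}<|z|\le2^j$. There are at most $CL$ nonzero pieces. The triangle and Cauchy--Schwarz inequalities then give $\sum_I\sup_I|\hat h_S|^2\le CLW^2$.

For $y\ge1$ define
\[
E_y=\big\{t\in\R:\ |\hat\mu'(t)|>\delta,\ |\hat\mu'(t)|>y|\hat\mu(t)|\big\}.
\]
We claim that $E_y$ meets each interval of length one in a set of measure at most $CL^2/y$. This is trivial for bounded $y$. For large $y$, take a point $t_0$ of $E_y$ in the interval and apply Lemma \ref{lem:zeros} to $\hat\mu(t_0+\cdot)/2$. Every point of $E_y$ in the interval is then within $CL/y$ of one of at most $7L$ zeros, which proves the claim. It follows that
\begin{equation}\label{Ey}
\int_{E_y}|\hat h_S(t+s)|^2dt\le CL^3W^2/y\qquad\text{for every }s\in\R .
\end{equation}

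We now integrate $|\hat a_S|^2=|\hat\mu'\hat\eta_S|^2$ over sets that cover $\R$.
\begin{itemize}
\item The complement of $E_1$ contributes at most $\delta^2\|\hat\eta_S\|_2^2+\|\hat h_S\|_2^2\le C(\delta^2+W^2)$.
\item On $E_y\setminus E_{2y}$ the integrand is at most $4y^2|\hat h_S|^2$. By (\ref{Ey}), the values $y=2^j\le S$ contribute at most $CSL^3W^2$ in total.
\item On $E_S$ we use (\ref{pointwise}) for $\eta_S$, with $2S$ and $2L$ in place of $S$ and $L$. By (\ref{Ey}) and the bound $Se^{-2L}\le\delta$, the contribution is at most $CSL^3(\log L)^2W^2+C\delta^2$.
\end{itemize}
Thus $\|a_S\|_2\le C\sqrt S\,L^2(H+\delta)$, and (\ref{trunc}) gives $\|a\|_1\le CSL^2(H+\delta)$.

\paragraph{Step 4: independent coordinates.} Take $v=1$. For $z'=(z_2,\dots,z_d)$, let $P_{z'}$ be the image under $x\mapsto x_1$ of the measure $\prod_{u\ge2}\eta_u(z_u-x_u)P(dx)$. Define $Q_{z'}$ in the same way. Then $w(z')=(\|P_{z'}\|+\|Q_{z'}\|)/2$ has integral one. Moreover,
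\[
p_P(\cdot,z')=P_{z'}*\eta_1,\qquad p_Q(\cdot,z')=Q_{z'}*\eta_1,\qquad a(\cdot,z')=\big(x(P_{z'}-Q_{z'})\big)*\eta_1 .
\]
Let $H_{z'}=\|\sqrt{p_P(\cdot,z')}-\sqrt{p_Q(\cdot,z')}\|_2$, so that $\int H_{z'}^2dz'=H^2$. The one-dimensional bound, applied to $P_{z'}/w(z')$ and $Q_{z'}/w(z')$, gives
\[
\|a(\cdot,z')\|_1\le C\Lambda(\delta)\big(\sqrt{w(z')}\,H_{z'}+w(z')\delta\big).
\]
This also holds when $w(z')=0$. Integrate in $z'$ and apply the Cauchy--Schwarz inequality. \qed

\subsection{Proofs of Lemma \ref{lem:JN} and Theorem \ref{thm:slow}}

For bounded measurable $\phi$ and $P,Q\in\cP$, set
\[
\Phi(\phi;P,Q)=\Big[\log\int e^{\phi}p_P-\frac\delta DT(P)\Big]+\Big[\log\int e^{-\phi}p_Q+\frac\delta DT(Q)\Big].
\]
This function is convex in $\phi$. It is concave and weakly continuous in $(P,Q)$ on the compact convex set $\cP^2$. The minimax theorem of \citet{F53} therefore gives $\inf_\phi\max_{P,Q}\Phi=\max_{P,Q}\inf_\phi\Phi$.

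Fix $P$ and $Q$, and write $H=H(P,Q)$. Let $\phi$ be $\frac12\log(p_Q/p_P)$ truncated to $[-j,j]$. Each of the two integrals is then at most $\int\sqrt{p_Pp_Q}+e^{-j}=1-H^2/2+e^{-j}$. Letting $j\to\infty$, we find
\[
\inf_\phi\Phi\le-H^2+\delta(H+\delta)\le\tfrac54\delta^2 .
\]
So some $\phi$ satisfies $\max_{P,Q}\Phi\le2\delta^2$. This maximum is the sum of the maxima of the two brackets. After adding a constant to $\phi$, these two maxima are equal, and each is at most $\delta^2$. Then $\psi=D\phi/\delta$ satisfies (\ref{mgf}). The deviation bound follows from Markov's inequality. This proves Lemma \ref{lem:JN}.

The first inequality of Theorem \ref{thm:slow} holds because $R_P(g)-T_g(P)$ does not depend on $g$. Let $Y=\max_g|R_n(g)-T_g(P)|$. By (\ref{mgf}) and independence, $\E e^{n\delta Y/D}\le2Ne^{n\delta^2}\le e^{2n\delta^2}$. Hence $\E Y\le2D\delta$, where $D=C\Lambda(\delta)$. \qed

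\subsection{Proof of Theorem \ref{thm:fast}}

Write $\|\cdot\|_K$ for the norm of $L_2(K)$, and let $\xi=\ell_n\sqrt{(\Gamma+t)/n}$. Since risks lie in $[0,4]$, we may assume that $\xi\le1$. For two rules put
\[
T_{g,g'}(P)=R_P(g)-R_P(g')=\frac1d\int\big\langle g-g',(g+g')p_P-2a_P\big\rangle .
\]
Then $|T_{g,g'}(P)|\le C\|g-g'\|_K$. By (\ref{hH}) and the $L_2$ part of Lemma \ref{lem:stab},
\begin{equation}\label{pair}
|T_{g,g'}(P)-T_{g,g'}(Q)|\le C_1\ell_n\|g-g'\|_K\big(H(P,Q)+1/n\big).
\end{equation}

Let $J=\lceil\log_2n\rceil$. For $0\le j\le J$, let $\GG_j$ be a $2^{-j}$-net as in the statement, and set $n\delta_j^2=C_2(\Gamma+t)4^{j\rho}$. For $j<J$ and $g,g'\in\GG_j\cup\GG_{j+1}$, apply Lemma \ref{lem:JN} to (\ref{pair}) with $\delta=\delta_j$. This gives a statistic $\hat T^j_{g,g'}$ such that
\begin{equation}\label{constraint}
|\hat T^j_{g,g'}-T_{g,g'}(P)|\le2C_1\ell_n\delta_j\|g-g'\|_K
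\end{equation}
with probability at least $1-2e^{-n\delta_j^2}$. (If $\|g-g'\|_K=0$, the statistic is $0$.)

Level $j$ has at most $4\exp(8\Gamma4^{j\rho})$ pairs. If $\rho>0$ and $C_2=C_2(\rho)$ is large, a union bound shows that all the inequalities (\ref{constraint}) hold with probability at least $1-e^{-t}$. If $\rho=0$, we take every net equal to $\GG_J$ and use the same statistics at every level. The union bound then involves one level only, and the same conclusion holds. We work on this event.

Fix a weakly dense sequence in $\cP$. Let $\hat P$ be its first term that satisfies all the inequalities (\ref{constraint}) with doubled right-hand sides. On our event such a term exists. Let $\tilde g$ minimize $R_{\hat P}$ over $\GG$ up to $1/n$, and put $\Delta=R_P-R_{\hat P}$. For the pairs of level $j$,
\[
|\Delta(g)-\Delta(g')|\le C\xi2^{j\rho}\|g-g'\|_K .
\]
Now take any $g,g'\in\GG$. Choose $0\le j<J$ such that $2^{-j}$ is within a constant factor of $\|g-g'\|_K+1/n$. Link each of $g$ and $g'$ to its nearest points in $\GG_J,\GG_{J-1},\dots,\GG_j$, and link the two points of $\GG_j$ to each other. Summing over the links gives
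\[
|\Delta(g)-\Delta(g')|\le C\xi\sum_{i\ge j}2^{-i(1-\rho)}+\frac Cn\le C\xi\Big(\|g-g'\|_K+\frac1n\Big)^{1-\rho}+\frac Cn .
\]
The excess risk $\mathcal E=R_P(\tilde g)-R_P(g^*)$ is at most $\Delta(\tilde g)-\Delta(g^*)+1/n$. By (\ref{bern}),
\[
\mathcal E\le C\xi\big(\mathcal E^{1/(2\kappa)}+1/n\big)^{1-\rho}+C/n .
\]
Since $1/n\le\xi^2\le1$ and $2\kappa+\rho-1\ge\kappa$, this implies $\mathcal E\le C\xi^{2\kappa/(2\kappa+\rho-1)}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We use Fano's inequality in the following form. Suppose that $N\ge2$ laws all have Kullback--Leibler divergence less than $\frac16\log N$ with respect to a common law. Then every test errs with probability at least $1/4$ under one of them. Indeed, by data processing, the mean success probability $s$ satisfies $\mathrm{kl}(s,1/N)<\frac16\log N\le\mathrm{kl}(3/4,1/N)$, where $\mathrm{kl}$ is the binary divergence. We bound Kullback--Leibler divergences by $\chi^2$ divergences.

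Each construction starts from functions $u$ and $b$ such that $(xu)*b$ is much larger than $u*b$. We insert them into the signal and the noise at a common high frequency. Let $e_\omega(x)=e^{i\omega x}$, and let $V(f)$ be the total variation of an integrable function $f$ on $\R$. Integration by parts gives $|\int fe_\omega|\le V(f)/|\omega|$. Hence, for $\omega\ne\omega'$,
\begin{equation}\label{osc}
(ue_\omega)*(be_\omega)=(u*b)e_\omega,\qquad
|(ue_\omega)*(be_{\omega'})(z)|\le\frac{V\big(u\,b(z-\cdot)\big)}{|\omega-\omega'|}\le\frac{V(u)V(b)}{|\omega-\omega'|}.
\end{equation}

\paragraph{A factorization of the uniform law.} For $J\ge1$ let $q=2J+1$, and define
\[
U(w)=\prod_{j=1}^J(w-e^{2\pi ij/q})=\sum_lU_lw^l,\qquad u_J=2^{-J-1}\sum_{l=0}^JU_l\one_{[l/q,(l+1)/q)},\qquad b_J=\overline{u_J}.
\]
These functions vanish outside $[0,2/3]$. Since $\sum|U_l|\le2^J$, they have modulus at most $1/2$ and variation at most $1$. The product of $U(w)$ and $\sum\overline{U_l}w^l$ is $1+w+\dots+w^{q-1}$. So $u_J*b_J$ is a sum of adjacent tent functions of equal height, and
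\begin{equation}\label{small}
0\le u_J*b_J\le\gamma_J\one_{[0,2]},\qquad\gamma_J=4^{-J-1}/q .
\end{equation}
Let $G_J=(xu_J)*b_J$. Since $|U(1)|^2=q$, we have $\int G_J=\int xu_J\int b_J=(\gamma_J/q)\big(U'(1)/U(1)+1/2\big)$. Also $\im\,(1-e^{i\vartheta})^{-1}=\frac12\cot(\vartheta/2)$. Therefore
\begin{equation}\label{large}
\im\int G_J=\frac{\gamma_J}{2q}\sum_{j=1}^J\cot\frac{\pi j}q\ge c\,\gamma_J\log J .
\end{equation}

\paragraph{The noise for (i) and (ii).} Choose frequencies $\omega_{J,l}\in2\pi(2J+1)\mathbb N$, for $J\ge1$ and $1\le l\le2^J$. We require that each is at least ten times its predecessor in lexicographic order, and that $\omega_{J,1}\ge\Omega_J:=8^{2^J}$. Put
\[
\eta=\frac12\Big(\one_{[-1,1]}+\sum_{J\ge1}4^{-J}\sum_{l=1}^{2^J}\re(b_Je_{\omega_{J,l}})\Big).
\]
Each oscillating term has integral zero, and the double sum has modulus at most $1/2$. So $\eta$ is a density on $[-1,1]$ with values in $[1/4,3/4]$. It does not depend on $n$ or $N$.

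\paragraph{The signals.} Let $J=\lceil\frac1{12}\log_2n\rceil$ and $m=8\lceil\log_2N\rceil\le24\log N$. For large $n$ we have $m\le2^J$. We drop the index $J$ from $u,b,G,\gamma,\Omega$ and $\omega_{J,l}$. Set $\theta=1/(200\gamma\sqrt n)$ and $\tau=8\cdot4^J\theta$. Then $\tau m\le32^{J+1}q/\sqrt n\le1$ for large $n$. For $\sigma\in\{-1,1\}^m$, and also for $\sigma=0$, define
\[
f_\sigma=\frac12\Big(\one_{[-1,1]}+\tau\sum_{l=1}^m\sigma_l\re(ue_{\omega_l})\Big).
\]
This is a density on $[-1,1]$ with values in $[1/4,3/4]$. Write $p_\sigma$, $a_\sigma$ and $R_\sigma$ for the associated quantities. Outside $I=[-1,5/3]$, the functions $p_\sigma$ and $a_\sigma$ do not depend on $\sigma$. On $I$ we have $p_\sigma(z)\ge(2-|z|)/16\ge1/48$.

Below, every term $o(1/n)$ is at most $C4^m/\Omega\le C2^{-n^{1/12}}$, uniformly in all variables. Each $\omega_l$ is at distance at least $\Omega/2$ from every other frequency appearing in $\eta$, including $0$ and the negative ones. By (\ref{osc}), on $I$,
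\[
p_\sigma-p_0=\theta\,(u*b)\sum_l\sigma_l\cos(\omega_lz)+o(1/n),\qquad
a_\sigma-a_0=\theta\sum_l\sigma_l\re(Ge_{\omega_l})+o(1/n).
\]
The cosines are orthonormal on $[0,2]$. With (\ref{small}) this gives
\begin{equation}\label{close}
\|p_\sigma-p_0\|_2\le\frac1{100}\sqrt{\frac mn},\qquad n\int\frac{(p_\sigma-p_0)^2}{p_0}\le\frac{48m}{10^4}<\frac16\log N .
\end{equation}
By the Varshamov--Gilbert bound \citep[Lemma 2.9]{T09}, there is a set $\Sigma\subset\{-1,1\}^m$ of $N\le2^{m/8}$ points at mutual Hamming distance at least $m/8$. By (\ref{close}) and Fano's inequality, every test of $\sigma\in\Sigma$ errs with probability at least $1/4$ for some $\sigma$.

\paragraph{Proof of (i).} The rules are bounded Riesz products, as in \citet{SZ47}:
\[
g_\sigma(z)=\frac12\im\prod_{l=1}^m\Big(1-\frac{i\sigma_l}{\sqrt m}\sin(\omega_lz)\Big),\qquad|g_\sigma|\le\frac{\sqrt e}2<1 .
\]
The frequencies of $g_\sigma$ are sums $\sum k_l\omega_l$ with $k_l\in\{0,\pm1\}$ not all zero. Its coefficients have total modulus at most $2^m$, and they depend on $\sigma$ only through their signs. Any sum $\sum k_l\omega_l$ with integers $|k_l|\le2$, not all zero, has modulus at least $\Omega/2$. Consequently the constant term of $g_\sigma^2$ does not depend on $\sigma$, and the part of $g_\sigma$ at frequencies $\pm\omega_l$ is $-\sigma_l\sin(\omega_lz)/(2\sqrt m)$.

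The functions $p_0$, $a_0$ and $G$ have variation at most $2$. Discarding the oscillating terms, we obtain $\int(g_\sigma^2-g_{\sigma'}^2)p_0=o(1/n)$ and
\begin{equation}\label{corr}
\int g_{\sigma'}a_\sigma=\lambda\frac{\langle\sigma,\sigma'\rangle}{\sqrt m}+o(1/n),\qquad\lambda=\frac\theta4\im\int G\ge\frac{c\,\ell_n}{\sqrt n},
\end{equation}
where the last inequality comes from (\ref{large}). For distinct $\sigma,\sigma'\in\Sigma$ we have $m-\langle\sigma,\sigma'\rangle\ge m/4$. By (\ref{T}), (\ref{close}) and (\ref{corr}), for large $n$,
\[
R_\sigma(g_{\sigma'})-R_\sigma(g_\sigma)\ge\frac{\lambda\sqrt m}2-C\sqrt{\frac mn}\ge c\,\ell_n\sqrt{\frac mn}.
\]
An estimator with values in $\{g_\sigma:\sigma\in\Sigma\}$ is a test of $\sigma$, so (i) follows.

\paragraph{Proof of (ii).} Take for $\GG$ the posterior means $g^*_\sigma=a_\sigma/p_\sigma$, $\sigma\in\Sigma$, set to $0$ outside $(-2,2)$. For every rule $g$,
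\[
R_\sigma(g)-R_\sigma(g^*_\sigma)=\int(g-g^*_\sigma)^2p_\sigma\ge\frac1{48}\int_I(g-g^*_\sigma)^2 .
\]
The elements of $\GG$ agree outside $I$, so (\ref{bern}) holds with $\kappa=1$ and $\kappa_0=48$. For distinct $\sigma,\sigma'\in\Sigma$, (\ref{corr}) gives
\[
\|a_\sigma-a_{\sigma'}\|_1\ge\int g_\sigma(a_\sigma-a_{\sigma'})\ge c\,\ell_n\sqrt{m/n}.
\]
Moreover $|a_\sigma-a_{\sigma'}|\le|g^*_\sigma-g^*_{\sigma'}|+|p_\sigma-p_{\sigma'}|$. With (\ref{close}), this shows that the $g^*_\sigma$ are at mutual distance at least $c\,\ell_n\sqrt{m/n}$ in $L_2(I)$. Given any estimator, consider the test that selects the $g_\sigma^*$ nearest to it in $L_2(I)$. When this test errs, the excess risk is at least $c\,\ell_n^2m/n$.

\paragraph{Proof of (iii).} Let $\eta_0(y)=(1+|y|)^{-1-r}$. For $S=2,4,8,\dots$ put
\[
b_S(y)=S^{-1-r}e^{-y/S}\one_{y\ge0},\qquad\omega_S=S^{2+r}.
\]
Then $\sum_Sb_S\le C\eta_0$. So there are $c_1,c_2>0$ such that $\eta=c_1\eta_0+c_2\sum_Sb_S\cos(\omega_S\,\cdot)$ is a density between $c_1\eta_0/2$ and $2c_1\eta_0$.

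Fix $S$ and write $\omega=\omega_S$. Let $u(x)=e^{-x/S}(\one_{[0,1/2)}-\one_{[1/2,1)})(x)$. Direct computation shows that
\[
|u*b_S|\le S^{-1-r}\one_{[0,1]},\qquad (xu)*b_S=-b_S/4\quad\text{on }[1,\infty).
\]
Let $f_0=\frac12\one_{[-1,1]}$ and $s=\int u\cos(\omega\,\cdot)=O(1/\omega)$. The functions $f_\pm=f_0\pm\frac14(u\cos(\omega\,\cdot)-sf_0)$ are densities. On $[z-1,z]$, the supremum and the variation of $\eta_0$, and of each $b_{S'}$, are at most $C$ times its value at $z$. So (\ref{osc}) gives
\[
p_\pm-p_0=\pm\frac{c_2}8(u*b_S)\cos(\omega z)+O\Big(\frac{\eta_0}\omega\Big),\qquad
a_\pm-a_0=\pm\frac{c_2}8\big((xu)*b_S\big)\cos(\omega z)+O\Big(\frac{\eta_0}\omega\Big).
\]
Since $p_0\ge c\eta_0$, we have $\int(p_\pm-p_0)^2/p_0\le CS^{-2-2r}$.

Let $g(z)=-\cos(\omega z)\one_{z\ge1}$. As $V(a_0)\le2$, we get $\pm\int ga_\pm\ge cS^{-r}-C/\omega\ge cS^{-r}/2$ for large $S$. Now $R_P(-g)-R_P(g)=4\int ga_P$, so the wrong choice between $g$ and $-g$ costs at least $cS^{-r}$. Take $S$ of order $n^{1/(2+2r)}$, with a large enough constant, and apply Fano's inequality with $N=2$.

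\paragraph{Proof of (iv).} Let $q$ be a power of two. The Rudin--Shapiro signs $s_0,\dots,s_{q-1}$ satisfy $|\sum s_le^{ilt}|\le\sqrt{2q}$ for all $t$ \citep{R59}. Let $\phi$ be the uniform density on $[0,1/(16q^2)]$, and define
\[
u_1=\frac1q\sum_ls_l\,\phi\Big(\cdot-\frac l{8q}\Big),\qquad u_2=\frac1q\sum_ls_l\,\phi\Big(\cdot-\frac12-\frac l{8q^2}\Big).
\]
These functions are supported in $[0,1/8]$ and $[1/2,5/8]$ respectively. Since no terms overlap, $\|u_1\|_1=\|u_2\|_1=\|u_1*u_2\|_1=1$. By the Cauchy--Schwarz inequality and Parseval's identity, $\|u_j*u_j\|_1\le2/\sqrt q$ for $j=1,2$.

Put $u=(u_1+u_2)/2$, $b=(u_1-u_2)/2$ and $G=(xu)*b$. Then $\|u*b\|_1\le1/\sqrt q$. On $[1/2,3/4]$,
\[
4G=\tfrac12u_1*u_2+\big((x-\tfrac12)u_2\big)*u_1-(xu_1)*u_2 ,
\]
so $\|G\|_1\ge\frac14(\frac12-\frac18-\frac18)=\frac1{16}$.

For $\omega\in32\pi q^2\mathbb N$, the functions $\eta=|b|+b\cos(\omega\,\cdot)$ and $f_\pm=|u|\pm u\cos(\omega\,\cdot)$ are densities. Let $g=\mathrm{sign}(G)\cos(\omega\,\cdot)$, and let $\omega\to\infty$. By (\ref{osc}) and the Riemann--Lebesgue lemma,
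\[
\|p_+-p_-\|_1\le1/\sqrt q+o(1),\qquad4\int ga_\pm\to\pm\|G\|_1 .
\]
Take $q\ge4n^2$ and then $\omega$ large. The two laws of the sample are at total variation distance at most $1/2$, so every test errs with probability at least $1/4$ under one of them. The wrong choice between $g$ and $-g$ costs at least $1/20$. \qed

\subsection{Proof of Theorem \ref{thm:clust}}

\paragraph{Proof of (i).} Since $Z$ has a density, we may restrict to rational $w_j$ and $b_j$ without changing the infimum. The labels of $m$ points are determined by the signs of $s=mk(k-1)/2$ linear functions of the $k(d+1)$ parameters. An arrangement of $s$ hyperplanes in $\R^D$ has at most $\sum_{i\le D}2^i\binom si\le(2s+1)^D$ faces. So there are at most $(mk^2)^{k(d+1)}$ labellings of these points.

Keep one $\pi$ for each labelling of the first $n$ observations. Combine it with all centres whose coordinates are multiples of $1/n$. This gives a class $\GG\subset\GG_k$ of cardinality $N\le(nk^2)^{k(d+1)}(2n+1)^{kd}$, so that $\log(2N)\le n\delta^2$.

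The sets $\{\pi\ne\pi'\}$ have at most $\mathcal S=(2nk^2)^{2k(d+1)}$ traces on $2n$ points. By the Vapnik--Chervonenkis inequality \citep[Section 12.7]{DGL96}, the probability that one of them has mass greater than $u$ and contains none of the first $n$ observations is at most $2\mathcal S2^{-nu/2}$. The loss lies in $[0,4]$ and is $4$-Lipschitz in the centres for the supremum norm. Integrating in $u$, we get
\[
\E\min_{\GG}R_P-\inf_{\GG_k}R_P\le C\delta^2 .
\]
It remains to apply Theorem \ref{thm:slow} to $\GG$ and the last $n$ observations, conditionally on the first $n$.

\paragraph{Proof of (ii).} Suppose that $z\in K$ receives the label $i$ from $\cc$ and the label $j$ from $\cc'$. Then
\[
0\le\|z-c_j\|^2-\|z-c_i\|^2\le C\|\cc-\cc'\|,\qquad\|g_\cc(z)-g_{\cc'}(z)\|\le\|c_i-c_j\|+\|\cc-\cc'\| .
\]
If $c_i\ne c_j$, the first relation confines $z$ to a slab of width $C\|\cc-\cc'\|/\|c_i-c_j\|$. Summing over $i$ and $j$ gives
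\[
\|g_\cc-g_{\cc'}\|_{L_2(K)}^2\le C\|\cc-\cc'\| .
\]
Hence the class $\{g_\cc\}$ satisfies the entropy condition of Theorem \ref{thm:fast} with $\rho=0$ and $\Gamma=C\log n$. Relabelling changes $g_\cc$ only on a null set, so \textbf{(Q)} implies (\ref{bern}) with $\kappa=2$. Apply Theorem \ref{thm:fast} with $t=\log n$, and bound the excess risk by $4$ on the exceptional event. \qed

\end{document}
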